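# THE PRICE OF NOT KNOWING THE BEST LINEAR FUNCTION OF ORDER STATISTICS

Claude

*Autonomous unpublished manuscript*

An estimator of the center of an unknown continuous symmetric distribution is compared with all linear functions of the order statistics, their weights being chosen with knowledge of the distribution. With probability tending to one, uniformly in the distribution, its squared error is at most $(\log n)^{C}\min(r+1,n^{1/4})$ times the variance of any such function whose weights sum to one and change sign $r$ times. No density, moment or shape condition is needed. Apart from the logarithms, no estimator can improve this factor, for any $r$. In particular, the worst-case price of imitating Lloyd's best linear unbiased estimator is $n^{1/4+o(1)}$.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent observations from a continuous distribution $F$ which is symmetric about an unknown point $\theta$. For weights $w_1,\dots,w_n$ with sum 1, put $L_w=\sum w_iX_{(i)}$. Let $r(w)$ be the number of sign changes in the weights, zeros being deleted, and define

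$$V_{n,r}(F)=\inf\{\operatorname{Var}_F L_w: r(w)\le r\},\qquad V_n(F)=\inf_w \operatorname{Var}_F L_w .\tag{1.1}$$

When $F$ has finite variance, $V_n(F)$ is the variance of the best linear unbiased estimator of Lloyd [13]. Trimmed means, the median and the midrange have $r=0$, and an estimator using $k$ order statistics has $r\le k-1$. We determine, up to logarithmic factors, how closely (1.1) can be approached when nothing is known about the shape of $F$.

For a known regular density $f$, the efficient weights are proportional to $-hh''$, where $h=f\circ F^{-1}$; see Chernoff, Gastwirth and Johns [3]. These weights are nonnegative for log-concave $f$ and change sign twice for Student's $t$. Jaeckel [11], Takeuchi [19] and Sacks [14] let the data choose the weights. Sacks estimated $h$ on a grid of quantiles no finer than order $n^{-1/2}$, and proved asymptotic efficiency under finite Fisher information and tail conditions. The possibility of such results goes back to Stein [16]. Other constructions are due to van Eeden [20], Beran [1] and Stone [18]. All of this theory holds $F$ fixed and works at the scale $n^{-1/2}$.

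Finite-sample results are recent. Gupta, Lee and Price [6] assume finite variance and attain the Fisher information of a version of $F$ smoothed over roughly $n^{-1/13}$ standard deviations. Kao, Xu and Zhang [12] obtain faster than root-$n$ rates for certain compactly supported laws. Compton and Valiant [4] nearly attain the two-point testing rate for mixtures of a bounded number of symmetric log-concave densities with a common center. They also show that this is impossible over all symmetric unimodal densities. Wang and Gao [21] attain that rate, without logarithms, for symmetric unimodal densities with monotone hazard rate, using data-dependent nonnegative weights.

Here we restrict the competitor instead of the distribution, as Feng, Kao, Xu and Samworth [5] do asymptotically for convex M-estimators. We know of no earlier bound relative to (1.1) that holds uniformly over continuous symmetric $F$.

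**The estimator.** Set aside three disjoint subsamples of size $N=\lfloor n/3\rfloor$. With $q=\lfloor n^{1/2}\rfloor$ and $j_0=\lceil(\log n)^3\rceil$, put

$$\tau_j=\sin^2\frac{\pi j}{2q},\qquad d_j=\tau_j-\tau_{j-1}.$$

For $j_0\le j\le q-j_0$, let $y_j$ be the order statistic of rank $\lceil N\tau_j\rceil$ in the first subsample. For $j_0<j\le q-j_0$ and $1\le l\le n$, let

$$Q_j=(y_{j-1},y_j],\qquad Q_{jl}=\big(y_{j-1},\;y_{j-1}+(l/n)(y_j-y_{j-1})\big].$$

For a trial center $t$, let $Y_l(t)$ be the vector whose $j$th coordinate is

$$d_j^{-1/2}N^{-1}\sum_i\big(1\{2t-X_i\in Q_{jl}\}-1\{X_i\in Q_{jl}\}\big),\tag{1.2}$$

the sum being over the second subsample. Define $Y_l'(t)$ in the same way from the third. Let $F_n$ be the empirical measure of the whole sample, and let $c_0$ be the absolute constant in (2.3) below. The set $\mathcal C_n$ consists of all $t$ that satisfy the following conditions.

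**C.1.** $|F_n(I)^{1/2}-F_n(2t-I)^{1/2}|\le 2c_0(n^{-1}\log\log n)^{1/2}$ for every half-line $I$.

**C.2.** $|F_n(I)^{1/2}-F_n(2t-I)^{1/2}|\le n^{-1/2}\log n$ for every interval $I$.

**C.3.** $\langle Y_l(t),Y_l'(t)\rangle\le n^{-3/4}(\log n)^2$ for $l=1,\dots,n$.

These conditions change only at polynomially many values of $t$, so $\mathcal C_n$ is a finite union of intervals and points.

Stone [18] constructed a translation equivariant estimator $\theta_n^*$ such that $n^{1/2}(\theta_n^*-\theta)\to N(0,1/I(F))$ in law for every symmetric $F$ with finite Fisher information $I(F)$. Let $\hat\theta_n$ be the point nearest to $\theta_n^*$ in the closed convex hull of $\mathcal C_n$. If $\mathcal C_n$ is empty, put $\hat\theta_n=\theta_n^*$.

Each condition has a precedent. C.1 is a weighted form of the criterion of Schuster and Narvarte [15], C.2 is the interval test of [4], and C.3 is a chi-square closeness test of the kind studied in [2].

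The reason for the grid is that a sample quantile of order $u$ falls at a random level, about $(u(1-u)/n)^{1/2}$ away from $u$. Weights fixed in advance should therefore be unable to exploit finer features of $F$. This leaves about $n^{1/2}$ cells, and a chi-square statistic on that many cells fluctuates by $n^{1/4}$. The main work is to justify this reasoning when the weights have arbitrary sizes and signs, and $F$ may be singular or have gaps.

**THEOREM 1.** *There are absolute constants $n_0,C_0$ with the following property. Let $n\ge n_0$, and let $F$ be continuous and symmetric about $\theta$. With probability at least $1-1/\log n$, the set $\mathcal C_n$ contains $\theta$, and every $t$ in its closed convex hull, including $t=\hat\theta_n$, satisfies*

$$(t-\theta)^2\le(\log n)^{C_0}\min(r+1,n^{1/4})\,V_{n,r}(F)\qquad\text{for all } r\ge0 .\tag{1.3}$$

*If in addition $F$ is fixed and $I(F)<\infty$, then $n^{1/2}(\hat\theta_n-\theta)\to N(0,1/I(F))$ in law.*

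**THEOREM 2.** (a) *There are absolute constants $c>0$ and $n_0$ such that, for every $n\ge n_0$, $r\ge0$ and estimator $T$, some symmetric $F$ with a compactly supported $C^\infty$ density satisfies*

$$P_F\big[(T-\theta)^2\ge c(\log n)^{-5/4}\min(r+1,n^{1/4})\,V_{n,r}(F)\big]\ge\tfrac14 .$$

(b) *For every sequence of estimators $T_n$ there is one fixed symmetric $F$, with a continuous compactly supported density, such that*

$$P_F\big[(T_n-\theta)^2\ge n^{1/4}(\log n)^{-2}V_n(F)\big]\ge\tfrac15\qquad\text{for infinitely many } n .$$

Thus linear estimators with boundedly many sign changes can always be matched up to logarithms. Lloyd's estimator cannot always be matched, even when $F$ is fixed. We have not determined the correct power of $\log n$, and (1.3) is a bound in probability, not in mean square.

Theorem 1 rests on a lower bound for the variance of an arbitrary $L_w$, for which symmetry is not needed. Write $v(u)=\min(u,1-u)$ and let $A\ge1$. Given $x_0<\dots<x_k$, put $u_j=F(x_j)$ and $p_j=u_j-u_{j-1}$. Call this partition *$A$-fine* if $u_0\le A^2/n$, $1-u_k\le A^2/n$, and

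$$0<p_j\le A\,(v(u)/n)^{1/2}\qquad\text{for all } j \text{ and all } u\in[u_{j-1},u_j].$$

Such a partition needs only $O(n^{1/2})$ cells. For a shift $G=F(\cdot-s)$, put $\Gamma=G-F$. Let $e_j$ be the average of $|\Gamma(x)-\Gamma(x_{j-1})|$ over $x\in[x_{j-1},x_j]$ with respect to Lebesgue measure, and set

$$\kappa=n\sum_j p_j^{-1}\big\{(\Gamma(x_j)-\Gamma(x_{j-1}))^2+e_j^2\big\}.\tag{1.4}$$

**THEOREM 3.** *Let $F$ be continuous, $G=F(\cdot-s)$, $A\ge1$ and $n\ge10^6A^2$. Suppose that*

$$|F(I)^{1/2}-G(I)^{1/2}|\le An^{-1/2}\qquad\text{for every half-line } I.\tag{1.5}$$

*Then the following hold for all weights with sum 1, where $C$ is an absolute constant.*

(a) *For every $A$-fine partition, $s^2\le e^{CA^2}(\log n)^2(1+\kappa)\operatorname{Var}_FL_w$.*

(b) *If also, for some $B\ge1$,*

$$|F(I)^{1/2}-G(I)^{1/2}|\le Bn^{-1/2}\qquad\text{for every interval } I,\tag{1.6}$$

*then $s^2\le e^{CA^2}B^4(\log n)^8(r(w)+1)\operatorname{Var}_FL_w$.*

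Part (a) shows that the mesh $n^{-1/2}$ of Sacks's Assumption B.3 is intrinsic to linear estimation. For an illustration, let $f$ be the equal mixture of the logistic density and the uniform density on $[-1,1]$. Take $n$ large, $s=n^{-3/4}$, $A=1$, and a 1-fine partition with $p_j$ of order $(v(u_j)/n)^{1/2}$. Then (1.5) holds. The oscillation of $\Gamma$ is $O(sp_j)$ on all but at most four cells, and $O(s)$ on those four, so $\kappa=O(1)$. Every $L_w$ therefore has standard deviation at least $cn^{-3/4}/\log n$, although the jumps permit an error of order $n^{-1}$ when $f$ is known [9, Chapter V].

Section 2 derives the constraints that a small variance places on the weights. Theorems 3, 1 and 2 are then proved in Sections 3, 4 and 5.

## 2. Preliminaries

Until Section 5, $C$ and $c$ denote positive absolute constants whose values may change. We write $\|\cdot\|$ for the norm of $L_2(\mathbb R)$, and $U_i=F(X_i)$.

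By Cauchy–Schwarz,

$$\sum_{m\ge0}y^m(m!)^{-1/2}\le2e^{y^2}\qquad(y\ge0).\tag{2.1}$$

For a polynomial $p$ of degree at most $D$ on a bounded interval, the Legendre expansion gives $\max p^2\le(D+1)^2\operatorname{ave}p^2$. This yields Nikolskii's inequality

$$\max|p|\le(D+1)^2\operatorname{ave}|p| .\tag{2.2}$$

There is an absolute constant $c_0\ge1$ such that, for large $n$ and with probability at least $1-C(\log n)^{-2}$,

$$|F_n(I)^{1/2}-F(I)^{1/2}|\le c_0(n^{-1}\log\log n)^{1/2}\quad\text{for all half-lines } I,\tag{2.3}$$

$$|F_n(I)^{1/2}-F(I)^{1/2}|\le C(n^{-1}\log n)^{1/2}\quad\text{for all intervals } I.\tag{2.4}$$

To verify these standard facts, take $F$ uniform. For $\lambda\ge1$,

$$P\Big[\sup_{u\le b}|F_n(u)-u|>C\{(b\lambda/n)^{1/2}+\lambda/n\}\Big]\le2e^{-\lambda}.$$

For $b\le\frac12$ this is Bernstein's bound combined with Doob's inequality for the martingale $(F_n(u)-u)/(1-u)$. For $b=1$ it is the Dvoretzky–Kiefer–Wolfowitz inequality. Apply it in both tails with $\lambda=3\log\log n$ and $b=1,\frac12,\frac14,\dots$, stopping below $1/n$, to get (2.3). For (2.4), apply Bernstein's inequality with $\lambda=4\log n$ to the intervals with endpoints in $n^{-1}\mathbb Z$, and bracket any other interval between two of these. In both cases one passes to square roots by $|x^{1/2}-y^{1/2}|\le\min(|x-y|y^{-1/2},|x-y|^{1/2})$. In the other direction,

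$$|x^{1/2}-y^{1/2}|\le\varepsilon\quad\text{implies}\quad|x-y|\le2\varepsilon y^{1/2}+\varepsilon^2 .\tag{2.5}$$

For the rest of this section and the next, $F$ is any continuous distribution, $w$ is fixed, and $\sigma>0$ is any finite number with $\operatorname{Var}L_w\le\sigma^2$. Put

$$\Psi(u)=\sum_iw_i\,P[\operatorname{Bin}(n,u)\ge i],$$

regarded as a polynomial on $\mathbb R$. Then $\Psi(0)=0$, $\Psi(1)=1$, and

$$\Psi'(u)=n\sum_i w_i\binom{n-1}{i-1}u^{i-1}(1-u)^{n-i}.$$

By Descartes' rule of signs in the variable $u/(1-u)$, the polynomial $\Psi'$ has at most $r(w)$ zeros in $(0,1)$.

Let $\mu$ be the measure on $(0,1)$ given by $\mu(J)=\operatorname{Leb}\{x:F(x)\in J\}$. It is finite on compact sets. In the regular case $\mu(du)=du/h(u)$.

The first lemma extracts a bound from each term of the Hoeffding decomposition [8] of $L_w$. The case $m=1$ corresponds to the projection used by Stigler [17].

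**LEMMA 1.** *If $g_1,\dots,g_m$ are Lipschitz with compact support in $(0,1)$, then*

$$\Big|\int\Psi^{(m)}g_1\cdots g_m\,d\mu\Big|\le\sigma\,(n^m m!)^{1/2}\prod_k\|g_k'\| .$$

**PROOF.** We may assume $m\le n$. Let $\Xi=\sum g_1'(U_{i_1})\cdots g_m'(U_{i_m})$, summed over distinct indices. Each factor has mean zero, so terms with different index sets are orthogonal. Hence $E\Xi=0$ and $E\Xi^2\le n^m m!\prod\|g_k'\|^2$.

With $W(j)=w_1+\dots+w_j$, we have

$$L_w=\int\big[1\{x>0\}-W(nF_n(x))\big]\,dx .\tag{2.6}$$

Fix $x$ and put $u=F(x)$. For any function $\varphi$,

$$E[\varphi(1\{U_1\le u\})g_k'(U_1)]=(\varphi(1)-\varphi(0))g_k(u).$$

Let $W_m$ be the $m$th forward difference of $W$. Using the last identity $m$ times gives

$$E[W(nF_n(x))\,\Xi]=\frac{n!}{(n-m)!}\,E\,W_m(\operatorname{Bin}(n-m,u))\prod_kg_k(u)=\Psi^{(m)}(u)\prod_kg_k(u).$$

The second equality is the formula for the derivatives of the Bernstein polynomial $\Psi(u)=EW(\operatorname{Bin}(n,u))$.

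Choose $\rho$ so that every $g_k$ is supported in $(F(-\rho),F(\rho))$. The part of (2.6) over $[-\rho,\rho]$ is bounded, so Fubini's theorem applies to it. The remaining part is square integrable and is a function of the variables $X_i1\{|X_i|>\rho\}$. Given these variables, $\Xi$ has mean zero. Therefore

$$\operatorname{Cov}(L_w,\Xi)=-\int\Psi^{(m)}g_1\cdots g_m\,d\mu,$$

and Cauchy–Schwarz finishes the proof. ∎

Now fix $a\in[1/n,\frac12]$ and put

$$\delta=(a/n)^{1/2},\qquad R=\{u:v(u)\ge a/4\},\qquad K_m=\sigma\,(n\cdot m!)^{1/2}(6/\delta)^{m-1}.$$

Note that $1/n\le\delta\le a$. The cutoff $\zeta_b=\min(1,(2v/b-1)_+)$ equals 1 where $v\ge b$, vanishes where $v\le b/2$, and has $\|\zeta_b'\|^2=4/b$. Lemma 1 with $g_2=\dots=g_m=\zeta_{a/8}$ gives

$$\Big|\int\Psi^{(m)}g\,d\mu\Big|\le K_m\|g'\|\qquad\text{for Lipschitz } g \text{ supported in }\{v\ge a/8\}.\tag{2.7}$$

Let $\Lambda_\eta(z)=(1-|z|/\eta)_+$ and define

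$$S_\eta\varphi(y)=\int\Lambda_\eta(y-u)\,\varphi(u)\,\zeta_{a/4}(u)\,\mu(du),\qquad y\in\mathbb R .$$

If $\|\xi\|=1$, then $g=\zeta_{a/4}\cdot(\xi*\Lambda_\eta)$ has $\|g'\|\le2+8\eta/a$. By (2.7) and duality,

$$\|S_\eta\Psi^{(m)}\|\le10K_m\qquad(0<\eta\le a).\tag{2.8}$$

If $\eta'\le\eta$, then $\Lambda_\eta\le(\eta')^{-1}1_{[-2\eta,2\eta]}*\Lambda_{\eta'}$. Hence

$$\|S_\eta\varphi\|\le4(\eta/\eta')\,\|S_{\eta'}\varphi\|\qquad(\varphi\ge0,\ \eta'\le\eta).\tag{2.9}$$

The next lemma puts absolute values inside (2.8). It shows that cancellation on scales below $\delta$ is of no use, however irregular $\mu$ may be.

**LEMMA 2.** *For $\eta\ge\delta$ and $m\ge1$,*

$$\big\|S_\eta|\Psi^{(m)}|\big\|\le Cm^{1/2}(\eta/\delta)K_m .\tag{2.10}$$

*Moreover, the function $M_\eta(y)=\mu(R\cap[y-\eta,y+\eta])\cdot\max_{|u-y|\le\eta}|\Psi'(u)|$ satisfies*

$$\|M_\eta\|\le\sigma n^{1/2}\exp(C\eta^2/\delta^2).\tag{2.11}$$

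**PROOF.** Let $\lambda$ be a finite positive measure on an interval $J$ of length $2\eta$, for any $\eta>0$. For $u\in J$, expand $\Psi^{(m)}(u)$ about $u'\in J$ and integrate over $u'$ with respect to $\lambda$. This gives

$$\lambda(J)\max_J|\Psi^{(m)}|\le\Big|\int\Psi^{(m)}d\lambda\Big|+\sum_{k\ge1}\frac{(2\eta)^k}{k!}\int|\Psi^{(m+k)}|\,d\lambda .\tag{2.12}$$

Put $\eta_m=\varepsilon\delta m^{-1/2}$, where $0<\varepsilon\le1$, and let $\alpha_m=\big\|S_{\eta_m}|\Psi^{(m)}|\big\|/K_m$. Apply (2.12) with $d\lambda=\Lambda_{\eta_m}(y-\cdot)\zeta_{a/4}\,d\mu$ and take norms in $y$. Using (2.8), (2.9), the bound $K_{m+k}\le(m+k)^{k/2}(6/\delta)^kK_m$, and $(m+k)/m\le1+k$, we obtain

$$\alpha_m\le10+4\sum_{k\ge1}\frac{(12\varepsilon)^k(1+k)^{(k+1)/2}}{k!}\,\alpha_{m+k}.$$

Fix an absolute $\varepsilon$ so small that the coefficients of the $\alpha_{m+k}$ sum to at most $\frac12$. The $\alpha_m$ are finite and vanish for $m>n$. Therefore $\max_m\alpha_m\le20$, and (2.9) gives (2.10).

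For (2.11), apply (2.12) with $m=1$ and $\lambda$ the restriction of $\mu$ to $R\cap[y-\eta,y+\eta]$. Here $\int|\Psi^{(k+1)}|\,d\lambda\le2S_{2\eta}|\Psi^{(k+1)}|(y)$, so (2.10) yields

$$\|M_\eta\|\le C\sigma n^{1/2}\,\frac{\eta}{\delta}\sum_{k\ge0}\frac{(k+1)(12\eta/\delta)^k}{(k!)^{1/2}} .$$

Now use $k+1\le2^k$ and (2.1). ∎

Taking $\eta=2$ in (2.10), and noting that $\Lambda_2\ge\frac12$ on $[-1,1]$, we also get the crude bound

$$\int_R|\Psi^{(m)}|\,d\mu\le Cn\,m^{1/2}K_m .\tag{2.13}$$

## 3. Proof of Theorem 3

We may assume that $\operatorname{Var}L_w<\infty$. The function $\Psi\circ F$ has limits 0 and 1 at $-\infty$ and $+\infty$, and $\Psi\circ G$ is its translate by $s$. Hence

$$s=\int\big[\Psi(F(x))-\Psi(G(x))\big]\,dx .\tag{3.1}$$

Let $a_0$ be the smallest power of $\frac12$ that is at least $10^4A^2/n$, so that $a_0\le\frac1{50}$. Let $a$ range over $\frac12,\frac14,\dots,a_0$. There are at most $2\log n$ such values.

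Let $\chi_a(u)$ be the piecewise linear function of $v(u)$ with knots $a/2,a,2a$ that equals 1 at $a$ and vanishes outside $(a/2,2a)$. It is supported in $H_a=\{a/2\le v\le2a\}$ and satisfies $\|\chi_a'\|^2\le6/a$. The sum of the $\chi_a$ lies in $[0,1]$ and equals 1 where $v\ge a_0$. Thus $|s|\le s_*+\sum_a|s_a|$, where

$$s_a=\int\chi_a(F)\,[\Psi(G)-\Psi(F)]\,dx,\qquad s_*=\int_{v(F)\le a_0}|\Psi(G)-\Psi(F)|\,dx .$$

For each $a$ we use the notation of Section 2 and put $Z=4A\delta$. By (1.5), (2.5) and the choice of $a_0$,

$$|\Gamma(x)|\le Z\le a/25\qquad\text{whenever } v(F(x))\le2a .\tag{3.2}$$

*The ends.* Take $a=a_0$, and let $x^*$ be the largest point with $F(x^*)=a_0$. By (3.2), $F$ takes values in $[a_0/2,2a_0]$ between $x^*-s$ and $x^*$. In particular $|s|\le\mu([a_0/2,2a_0])$. Since $\Gamma$ has constant sign,

$$\int_{-\infty}^{x^*}|\Gamma|\,dx=\Big|\int_{x^*-s}^{x^*}F\,dx\Big|\le2a_0\,\mu([a_0/2,2a_0]).$$

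Both $F$ and $G$ are at most $2a_0$ to the left of $x^*$. The left-hand part of $s_*$ is therefore at most $2a_0M_{2a_0}(y)$ for every $y\in[a_0,2a_0]$, and hence at most $2a_0^{1/2}\|M_{2a_0}\|$. The right-hand part is treated in the same way, using $1-F$. Since $a_0^2/\delta^2=na_0\le CA^2$, (2.11) gives

$$s_*\le\sigma e^{CA^2}.\tag{3.3}$$

Now fix $a$, and put $\Psi^*(u)=\max_{|z|\le Z}|\Psi'(u+z)|$.

**LEMMA 3.** *For every Lipschitz function $\gamma$ on $[0,1]$,*

$$|s_a|\le\sigma e^{CA^2}\Big\{1+\Big(n\int_{H_a}\gamma'^2\,du\Big)^{1/2}\Big\}+\int_{F\in H_a}\Psi^*(F)\,|\Gamma-\gamma(F)|\,dx .\tag{3.4}$$

**PROOF.** By (3.2), truncating $\gamma$ at $\pm Z$ does not increase the right side. So assume $|\gamma|\le Z$. By the mean value theorem, the last term of (3.4) bounds the effect on $s_a$ of replacing $G=F+\Gamma$ by $F+\gamma(F)$. After this replacement, $s_a$ becomes

$$\sum_{m\ge1}\frac1{m!}\int\Psi^{(m)}\chi_a\gamma^m\,d\mu .$$

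We have

$$\|(\chi_a\gamma^m)'\|\le Z^{m-1}\Big\{m\Big(\int_{H_a}\gamma'^2\,du\Big)^{1/2}+10An^{-1/2}\Big\},\qquad\frac{K_mZ^{m-1}}{m!}=\frac{\sigma n^{1/2}(24A)^{m-1}}{(m!)^{1/2}} .$$

Apply (2.7) to each term and sum by (2.1). ∎

*Proof of* (a). Let $\gamma$ interpolate linearly between the points $(u_j,\Gamma(x_j))$ and be constant outside $[u_0,u_k]$. Then $n\int\gamma'^2\le\kappa$. The cells cover $\{F\in H_a\}$. The average of $|\Gamma-\gamma(F)|$ over the $j$th cell is at most

$$\bar e_j=e_j+|\Gamma(x_j)-\Gamma(x_{j-1})| .$$

Suppose that $[u_{j-1},u_j]$ meets $H_a$. Then $p_j\le Z$, so this interval lies in $R$. Also $x_j-x_{j-1}\le\mu([u_{j-1},u_j])$. The cell therefore contributes at most $\bar e_jM_{2Z}(y)$ to the last term of (3.4), for every $y\in[u_{j-1},u_j]$. By Cauchy–Schwarz and (2.11), that term is at most

$$\Big(\sum_j\bar e_j^{\,2}/p_j\Big)^{1/2}\|M_{2Z}\|\le\sigma e^{CA^2}\kappa^{1/2}.$$

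Hence $|s_a|\le\sigma e^{CA^2}(1+\kappa^{1/2})$. Summing over $a$ and adding (3.3) proves (a).

*Proof of* (b). Write $r=r(w)$. Let $\mathcal N$ consist of 0, 1 and the zeros of $\Psi'$ in $(0,1)$, so that $\mathcal N$ has at most $r+2$ points. Let $\eta$ be the power of $\frac12$ in $[Z,2Z)$. Starting from $[0,1]$, repeatedly bisect every interval $J$ with $|J|>\eta$ and $\operatorname{dist}(J,\mathcal N)<8|J|$.

At most $C(r+1)$ intervals of each length are bisected. The process thus ends with at most $C(r+1)\log n$ closed intervals, having at most $C\log n$ different lengths. Let $\mathcal J$ be the collection of those that meet $H_a$.

Every $J\in\mathcal J$ lies in $R$. If $|J|=\eta$, this follows from (3.2). If $|J|>\eta$, then $8|J|\le v(u)$ for any $u\in J\cap H_a$, which gives both $J\subset R$ and $|J|\le a/4$.

Let $\gamma$ be linear on each interval of the partition, with $\gamma(u)=\Gamma(F^{-1}(u))$ at interior endpoints and $\gamma(0)=\gamma(1)=0$. Since $|J|\ge1/n$, (1.6) and (2.5) show that the oscillation of $\Gamma$ on $\{F\in J\}$ is at most $3B^2(|J|/n)^{1/2}$. So for $J\in\mathcal J$,

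$$n\int_J\gamma'^2\,du\le9B^4,\qquad|\Gamma-\gamma(F)|\le3B^2(|J|/n)^{1/2}\ \text{ on }\{F\in J\}.\tag{3.5}$$

For a length $\omega$, define the seminorm

$$[\varphi]_\omega=\Big\{\sum_{J\in\mathcal J,\ |J|=\omega}\omega\Big(\int_J|\varphi|\,d\mu\Big)^2\Big\}^{1/2}.$$

We claim that

$$[\Psi^*]_\omega\le\sigma n^{1/2}e^{CA^2}(\log n)^2 .\tag{3.6}$$

For $\omega=\eta$ this follows from (2.11), because $\int_J\Psi^*d\mu\le M_{3Z}(y)$ for every $y\in J$.

Let $\omega>\eta$, and first fix $z$ with $|z|\le Z$. If $y\in J\in\mathcal J$ and $|J|=\omega$, then $\Psi'(\cdot+z)$ has constant sign on $[y-2\omega,y+2\omega]$. Hence

$$\int_J|\Psi'(u+z)|\,\mu(du)\le2\,\big|S_{2\omega}\{\Psi'(\cdot+z)\}(y)\big| .$$

Expanding in powers of $z$, and using (2.8) and (2.1), we get

$$[\Psi'(\cdot+z)]_\omega\le20\sum_{m\ge0}Z^mK_{m+1}/m!\le\sigma n^{1/2}e^{CA^2}.\tag{3.7}$$

To pass to the maximum over $z$, let $D=\lceil\log n\rceil$ and $\Omega=\sum_{m>D}Z^m|\Psi^{(m+1)}|/m!$. Apply (2.2) on $[-Z,Z]$ to the Taylor polynomial of degree $D$ of $z\mapsto\Psi'(u+z)$. This gives

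$$\Psi^*(u)\le(D+1)^2\Big\{\frac1{2Z}\int_{-Z}^Z|\Psi'(u+z)|\,dz+2\Omega(u)\Big\}.$$

By (2.13) and (2.1),

$$[\Omega]_\omega\le\int_R\Omega\,d\mu\le C\sigma n^{3/2}e^{-D}\sum_{m>D}\frac{(48eA)^m}{(m!)^{1/2}}\le\sigma n^{1/2}e^{CA^2}.$$

Together with (3.7) and Minkowski's inequality, this proves (3.6).

By (3.5), Cauchy–Schwarz and (3.6), the last term of (3.4) is at most

$$3B^2\Big(\frac{\#\mathcal J}{n}\Big)^{1/2}\Big(\sum_\omega[\Psi^*]_\omega^2\Big)^{1/2}\le\sigma e^{CA^2}B^2(r+1)^{1/2}(\log n)^3 .$$

The first term of (3.4) obeys the same bound, again by (3.5). Summing over $a$ and adding (3.3) proves (b). ∎

## 4. Proof of Theorem 1

Throughout, $n$ exceeds a sufficiently large absolute constant. Let $G_t$ be the law of $2t-X_1$. By symmetry, $G_t=F(\cdot-s)$ with $s=2(t-\theta)$.

Let $\mathcal E$ be the event that (2.3) and (2.4) hold for the whole sample. On $\mathcal E$, the triangle inequality shows that $\theta$ satisfies C.1 and C.2. It also shows that, for every $t\in\mathcal C_n$, the distribution $G_t$ satisfies (1.5) and (1.6) with

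$$A=4c_0(\log\log n)^{1/2},\qquad B=2\log n .\tag{4.1}$$

Let $\mathcal E_1$ be the event that (2.4) holds for the first subsample. Put $j'=\min(j,q-j)$. Up to absolute factors, $d_j$ is $j'/n$ and $v(\tau_j)$ is $j'^2/n$. In particular $d_j\ge c(\log n)^3/n$. On $\mathcal E_1$, both $F(Q_j)/d_j$ and $v(F(y_j))/v(\tau_j)$ are therefore $1+O(1/\log n)$, uniformly in $j$. It follows that

$$\tfrac12d_j\le F(Q_j)\le C(v(u)/n)^{1/2}\qquad\text{for } u\in[F(y_{j-1}),F(y_j)] .\tag{4.2}$$

Define

$$\mathcal T=\{t:G_t(Q_j)\le2d_j\text{ for all }j\}.$$

This set depends on the data only through the first subsample. It contains $\theta$ on $\mathcal E_1$, and by (1.6) it contains $\mathcal C_n$ on $\mathcal E\cap\mathcal E_1$.

Let $\Delta_l(t)$ be the mean of $Y_l(t)$ given the first subsample. Its $j$th coordinate is

$$\Delta_{lj}(t)=d_j^{-1/2}\big(G_t(Q_{jl})-F(Q_{jl})\big).$$

Write $|\cdot|$ for Euclidean length, and put $b=(n^{-1}\log n)^{1/2}$.

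**LEMMA 4.** *Condition on a first subsample in $\mathcal E_1$. With probability at least $1-C/n$, for all $t\in\mathcal T$ and all $l$,*

$$\big|\langle Y_l(t),Y_l'(t)\rangle-|\Delta_l(t)|^2\big|\le Cb\,\big(|\Delta_l(t)|+n^{1/4}b\big).\tag{4.3}$$

**PROOF.** First fix $t\in\mathcal T$ and $l$, and drop them from the notation. For a unit vector $z$, the quantity $\langle z,Y-\Delta\rangle$ is an average of $N$ independent centered variables. Their variance is at most $C$, because the cells are disjoint and have $F$- and $G_t$-measure at most $2d_j$. They are bounded by

$$4\max_j d_j^{-1/2}\le Cn^{1/2}(\log n)^{-3/2}.$$

Bernstein's inequality gives $|\langle z,Y-\Delta\rangle|\le Cb$, except with probability $n^{-7}$. The same holds for $Y'$.

Apply this to the coordinate vectors, of which there are at most $n^{1/2}$, to obtain

$$|Y-\Delta|+|Y'-\Delta|\le Cn^{1/4}b .\tag{4.4}$$

Apply it also to $Y$ in the direction of $\Delta$ and, conditionally on $Y$, to $Y'$ in the direction of $Y$. Since

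$$\langle Y,Y'\rangle-|\Delta|^2=\langle Y,Y'-\Delta\rangle+\langle\Delta,Y-\Delta\rangle,$$

both (4.3) and (4.4) hold for this $t$ and $l$, except with probability $Cn^{-6}$.

We now make the bound uniform in $t$. The sets $Q_{jl}$ have at most $n^2$ endpoints $y$. The function $t\mapsto\sum_yF(2t-y)$ is continuous and nondecreasing. So $\mathbb R$ can be divided into at most $n^3+1$ intervals $J$, on each of which it varies by at most $1/n$.

For each such $J$, the set $\bigcup_y(2J-y)$ has $F$-measure at most $1/n$. Except with probability $n^{-6}$, it contains at most $C\log n$ observations of the second and third subsamples. An observation outside this set contributes the same amount to (1.2) for all $t\in J$. Consequently each of $Y_l$, $Y_l'$ and $\Delta_l$ varies on $J$ by at most

$$Cn^{-1}(\log n)\max_j d_j^{-1/2}\le b .$$

Choose one point in each nonempty $J\cap\mathcal T$, and take a union bound over these points and over $l$. By (4.4), moving $t$ within $J$ changes the left side of (4.3) by at most $Cb(|\Delta_l(t)|+n^{1/4}b)$. This proves the lemma. ∎

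We now work on the intersection of $\mathcal E$, $\mathcal E_1$ and the event of Lemma 4. Its probability is at least $1-C(\log n)^{-2}\ge1-1/\log n$.

Since $\Delta_l(\theta)=0$, (4.3) gives $\langle Y_l(\theta),Y_l'(\theta)\rangle\le Cn^{-3/4}\log n$. Thus $\theta$ satisfies C.3, and $\theta\in\mathcal C_n$.

Let $t\in\mathcal C_n$. Then C.3 and (4.3) imply

$$\max_l|\Delta_l(t)|^2\le Cn^{-3/4}(\log n)^2 .\tag{4.5}$$

Extend the partition $(y_j)$ out to the quantiles of order $1/n$ and $1-1/n$, using cells of $F$-measure between $1/(2n)$ and $1/n$. This takes at most $C(\log n)^6$ new cells. By (4.1) and (4.2), the resulting partition is $A$-fine.

We bound (1.4) for $G=G_t$. By (1.6) and (2.5), each new cell contributes at most $CB^4$. Across $Q_j$, the increment of $\Gamma$ is $d_j^{1/2}\Delta_{nj}(t)$. Divide $Q_j$ into $n$ pieces of equal length. On each piece, the oscillation of $\Gamma$ is at most the $(F+G_t)$-measure of that piece. Hence

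$$e_j\le d_j^{1/2}\,n^{-1}\sum_{l=1}^n|\Delta_{lj}(t)|+4d_j/n .$$

From (4.2), (4.5) and Jensen's inequality,

$$\kappa\le Cn\max_l|\Delta_l(t)|^2+CB^4(\log n)^6\le Cn^{1/4}(\log n)^2 .$$

By (4.1), $e^{CA^2}$ is a fixed power of $\log n$. The two parts of Theorem 3 now give, for every $w$,

$$(t-\theta)^2\le(\log n)^{C_0}\min(r(w)+1,n^{1/4})\operatorname{Var}_FL_w .$$

This is (1.3) for $t\in\mathcal C_n$, and it extends at once to the closed convex hull.

Finally, fix $F$ with $I(F)<\infty$. When $\theta\in\mathcal C_n$ we have $|\hat\theta_n-\theta|\le|\theta_n^*-\theta|$. Hence $n^{1/2}(\hat\theta_n-\theta)$ is tight, and each subsequential limit law has second moment at most $1/I(F)$. The estimator is translation equivariant, so it is regular along any convergent subsequence. By Hájek's convolution theorem [7], each limit law is the convolution of $N(0,1/I(F))$ with another law. The bound on the second moment forces that law to be the point mass at 0. ∎

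## 5. Proof of Theorem 2

We hide informative features of the density at random positions, as in [4], and use the chi-square mixture argument of [10]. The features are made just wide enough for order statistics of prescribed ranks to fall inside them.

Let $f_0$ be an even density with $f_0^{1/2}\in C_c^\infty$, equal to a constant $\beta>0$ on an interval $J\subset(0,\infty)$. In this section constants may depend on $f_0$ and $J$.

**LEMMA 5.** *There are $c,C>0$ such that the following holds for all large $n$, all integers $1\le k\le c(n/\log n)^{1/4}$, and every estimator $T$. There is a density*

$$f(x)=f_0(x-\theta)\{1+\varepsilon g(x-\theta)\},$$

*with $\theta\in\{0,2cn^{-1/2}\}$, $0<\varepsilon\le n^{-1/4}$, and $g$ even, smooth, bounded by 1 and supported in $J\cup(-J)$, under which*

(i) $P[\,|T-\theta|\ge cn^{-1/2}\,]\ge\frac14$;

(ii) *some unbiased $L_w$ with at most $4k$ nonzero weights has variance at most $C\log n/(nk)$.*

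**PROOF.** Put $d=C_1(n^{-1}\log n)^{1/2}$ and $\varepsilon^2=c_1/(nd)$, where $C_1$ is large and $c_1$ is small. The constant $c$ is chosen last.

Fix a smooth function $\psi$ supported in $(0,2)$, with $|\psi|\le1$ and $\int\psi=0$, equal to 1 on $[\frac14,\frac34]$ and to $-1$ on $[\frac54,\frac74]$. For small $c$, the interval $J$ contains $k^2$ disjoint subintervals of length $2d$. Arrange them in $k$ consecutive groups of $k$, and select one from each group. If $z_1<\dots<z_k$ are the selected left endpoints, set

$$g(x)=\sum_{i=1}^k\psi\big((|x|-z_i)/d\big).$$

We first prove (ii) for every selection, taking $\theta=0$ without loss. Let

$$m_i=\lceil nF(z_i+d/2)\rceil,\qquad m_i'=\lceil nF(z_i+3d/2)\rceil,$$

and put

$$L=\frac1{2k\varepsilon}\sum_{i=1}^k\big\{(1+\varepsilon)X_{(m_i)}-(1-\varepsilon)X_{(m_i')}\big\}.$$

The weights sum to 1. Take $C_1$ large. By the Dvoretzky–Kiefer–Wolfowitz inequality, except with probability $n^{-8}$, each $X_{(m_i)}$ is within $d/4$ of $z_i+d/2$ and each $X_{(m_i')}$ is within $d/4$ of $z_i+3d/2$. On these intervals $F$ is linear, with slopes $\beta(1+\varepsilon)$ and $\beta(1-\varepsilon)$ respectively. On that event, therefore,

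$$L=\text{constant}-\frac1{2k\varepsilon\beta}\sum_{i=1}^k\big(U_{(m_i')}-U_{(m_i)}\big).\tag{5.1}$$

The sum consists of at most $Cnkd$ distinct uniform spacings. It thus has a beta distribution with variance at most $Ckd/n$. Both sides of (5.1) are always $O(1/\varepsilon)=O(n)$. Hence

$$\operatorname{Var}L\le\frac{Cd}{nk\varepsilon^2}+Cn^{-6}\le\frac{C\log n}{nk}.$$

By symmetry, reversing the order of the weights leaves the variance unchanged. The average of $L$ and its reversal is unbiased, and it satisfies (ii).

For (i), make the $k$ selections independently and uniformly. Let $\Pi_\theta$ be the resulting mixture of the laws of the sample, and let $P_\theta$ be the law of a sample from $f_0(\cdot-\theta)$. If $g$ and $\tilde g$ arise from two independent selections, then $0\le\int f_0g\tilde g\le4\beta d\,M$, where $M\sim\operatorname{Bin}(k,1/k)$ counts the groups in which the selections agree. Thus

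$$1+\chi^2(\Pi_\theta,P_\theta)=E\Big(1+\varepsilon^2\int f_0g\tilde g\Big)^n\le Ee^{4\beta c_1M}\le\exp(e^{4\beta c_1}-1).$$

For small $c_1$, the total variation distance between $\Pi_\theta$ and $P_\theta$ is at most $\frac18$.

By the Hellinger bound, the total variation distance between $P_0$ and $P_\theta$ is at most $n^{1/2}|\theta|\,\|(f_0^{1/2})'\|$. This is at most $\frac14$ when $\theta=2cn^{-1/2}$ and $c$ is small. The two mixtures are then at distance at most $\frac12$.

The events $\{|T-\theta|<cn^{-1/2}\}$ for the two values of $\theta$ are disjoint. So one of the mixtures gives probability at least $\frac14$ to an error of at least $cn^{-1/2}$. The same is true of one of its components, which proves (i). ∎

*Proof of* (a). Fix one choice of $f_0$ and $J$. If $r\ge3$, apply Lemma 5 with

$$k=\min\big(\lfloor(r+1)/4\rfloor,\ \lfloor c(n/\log n)^{1/4}\rfloor\big).$$

The weights in (ii) change sign at most $4k-1\le r$ times. Hence

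$$V_{n,r}(F)\le\frac{C(\log n)^{5/4}}{n\min(r+1,n^{1/4})},$$

and (i) gives the assertion. If $r\le2$, take $k=1$ and use the sample mean to obtain $V_{n,r}(F)\le C/n$.

*Proof of* (b). Start with $f_0$ constant and positive on $[-1,1]$, and put $\theta_0=0$. At stage $m\ge1$, apply Lemma 5 to $f_{m-1}$, recentered at $\theta_{m-1}$. Use $J=(2^{-m},2^{1-m})$, a sample size $n_m$ larger than all earlier ones, the estimator $T_{n_m}$, and the largest permitted $k$. The lemma applies because the earlier stages preserve the smoothness of the square root and leave the recentered density constant on $J$.

For $n_m$ large, we obtain a density $f_m$ symmetric about some $\theta_m$, a number $\rho_m>0$, and a linear estimator $L_m$ such that

$$P_{f_m}\big[|T_{n_m}-\theta_m|\ge\rho_m\big]\ge\tfrac14,\qquad n_m^{1/4}(\log n_m)^{-2}\operatorname{Var}_{f_m}L_m<\rho_m^2/4 .\tag{5.2}$$

The spare factor $(\log n_m)^{3/4}$ absorbs the constants of stage $m$.

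Both $\sup|f_m-f_{m-1}|$ and $|\theta_m-\theta_{m-1}|$ can be made arbitrarily small by taking $n_m$ large. We can therefore arrange that all supports lie in one compact set, that $\theta_m\to\theta$, and that $f_m$ converges uniformly to a continuous density $f$ symmetric about $\theta$.

Once stage $m$ is complete, the later sample sizes can be taken so large that $|\theta-\theta_m|\le\rho_m/2$, and that the $n_m$-fold products of $f$ and $f_m$ are as close in total variation as we wish. Since $L_m$ is bounded for samples from the compact set, we can ensure that under $f$ the strict inequality in (5.2) persists and the probability in (5.2) is at least $\frac15$. Then, for every $m$,

$$(T_{n_m}-\theta)^2\ge\rho_m^2/4\ge n_m^{1/4}(\log n_m)^{-2}V_{n_m}(F)$$

with probability at least $\frac15$ under $f$. ∎
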